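# A Short Proof of Asymptotic Normality for the Online Mean Change Rate Estimator, with Corrected Bias and Variance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kong, Yu, Tong, and Wang (2026) estimate the derivative of the mean of streaming functional data by an online local quadratic smoother. Their main theorem asserts its asymptotic normality. We give a short, self-contained proof for nonrandom bandwidths, under second moments, smoothness and bandwidth conditions, and the requirement that no subject dominates. One normal equation removes the nuisance coefficients, and conditioning on the curves then treats non-dense and dense data together. The proof shows that the published bias and variance need correction, and two Gaussian examples contradict the statement as printed. Under our assumptions, and when the smoothing is not excessive, we determine exactly when the printed statement holds.

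**KEYWORDS:** Asymptotic normality; Change rate; Local quadratic smoother; Online learning; Streaming functional data

## 1. Introduction

### 1.1. *Limit Theory for Offline Smoothers*

A smoother that pools observations from many curves has two sources of random error. Each curve is seen only at finitely many noisy points, and only finitely many curves are sampled. Zhang and Wang (2016) described the transition between the two for the local linear mean estimator. For derivatives, random designs were studied by Liu and Müller (2009) and Dai, Müller, and Tao (2018).

For fixed designs, Benhenni and Degras (2014) and Berger and Holzmann (2025) proved central limit theorems for derivative estimators. When the curves are smooth and densely observed, their limiting variance is that of the derivative of a single curve.

### 1.2. *Limit Theory for Online Smoothers*

An online smoother cannot revisit old data, so different blocks enter with different bandwidths. Yang and Yao (2023) introduced dynamic candidate bandwidths to limit the resulting loss. Kong et al. (2026) applied this method to change rates. Their Theorem 1, the asymptotic normality of the estimated mean derivative, is the subject of this article.

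The established proof for such estimators, used by Zhang and Wang and followed by Yang and Yao, starts from an explicit ratio of kernel sums. For a quadratic fit, that ratio involves five design sums and three response sums. Moreover, the leading between-subject term cancels for a derivative, so the expansion must be carried one order further. We avoid this calculation, with three results.

- We prove asymptotic normality in three short lemmas, for nonrandom bandwidths and under Assumptions 1–3 of Section S1. The proof needs no explicit matrix inverse, joint limit of kernel sums, delta method, or moments beyond the second.
- We correct the centering and scaling. The printed formulas are false in general, so we prove the corrected theorem. Under our assumptions and without oversmoothing, it yields the printed statement in every case where that statement is true.
- We show that reweighting the blocks restores the printed formulas when the data are non-dense or the design density has zero derivative at the point of interest.

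The devices are classical. The choice of normal equation combines partialling out (Frisch and Waugh 1933) with the design adaptivity of local polynomials (Fan and Gijbels 1996). Conditioning on random effects is standard, and weighting by powers of the bandwidth is familiar in recursive estimation (Wegman and Davies 1979).

The assumptions and proof of Kong et al. are in a supplement that was not available to us. We therefore state our own assumptions, and verify them for nonrandom bandwidths with the rate and candidate rule of their article. Our comparison of methods refers to the established proof described above.

Section 2 defines the estimator, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 discusses the scope. Sections S1–S3 contain the assumptions and the proofs.

## 2. Online Change Rate Estimation

### 2.1. *Model*

Number the subjects in the first $K$ blocks as $i=1,\dots,N$, where $N\ge K$. We observe
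$$
Y_{ij}=\mu(T_{ij})+\Phi_i(T_{ij})+\epsilon_{ij},\qquad j=1,\dots,m_i .
$$
The times have density $f$ on $[0,1]$. The centered curves $\Phi_i$ have covariance function $\gamma$, and the centered errors have variance $\sigma^2$. Put
$$
S=\sum_i m_i,\qquad S_2=\sum_i m_i(m_i-1).
$$
The target is $\mu'(t)$ at a fixed $t\in(0,1)$. All limits are taken as $K\to\infty$.

### 2.2. *The Estimator*

Block $k$ has a bandwidth $h_k$ and a fixed number $L$ of candidates,
$$
\{(L-l+1)/L\}^{1/7}h_k,\qquad l=1,\dots,L. \tag{1}
$$
At time $K$, the algorithm of Kong et al. uses one candidate from each block, called its pseudo-bandwidth. The choice depends only on the $h_k$ and the block sizes, and its details play no role here. Let $\eta_i$ be the pseudo-bandwidth of the block containing subject $i$, and write
$$
h=h_K,\qquad \rho_q=S^{-1}\sum_i m_i\eta_i^q .
$$

For a kernel $W$, let $W_\eta(u)=W(u/\eta)/\eta$. For $\kappa\in\{0,2\}$, define $\tilde\mu^{(1)}(t)$ as the coefficient $\theta_1$ in the minimizer of
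$$
\sum_{i,j}\eta_i^{-\kappa}W_{\eta_i}(T_{ij}-t)\bigl\{Y_{ij}-\theta_0-\theta_1(T_{ij}-t)-\theta_2(T_{ij}-t)^2\bigr\}^2. \tag{2}
$$
The case $\kappa=0$ is exactly estimator (4) of Kong et al. The case $\kappa=2$ divides each block's summary statistics by its squared bandwidth, and needs no extra storage.

## 3. Theoretical Results

Write $\alpha=\int v^2W(v)\,dv$, $\beta=\int v^4W(v)\,dv$, $U=\int v^2W^2(v)\,dv$, and $\lambda=f'(t)/f(t)$. The notation $x\asymp y$ means that $x/y$ is bounded away from zero and infinity.

### 3.1. *Asymptotic Normality*

Define the bias and the subject shares, which sum to one, by
$$
b=\frac{\beta}{6\alpha}\,\mu'''(t)\,\frac{\rho_{4-\kappa}}{\rho_{2-\kappa}},
\qquad
\pi_i=\frac{m_i\eta_i^{2-\kappa}}{S\rho_{2-\kappa}} .
$$
The variance $V=V_1+V_2$ has a within-subject part and a between-subject part,
$$
V_1=\frac{U}{\alpha^2}\,\frac{\gamma(t,t)+\sigma^2}{f(t)}\,\frac{\rho_{1-2\kappa}}{S\rho_{2-\kappa}^2},
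\qquad
V_2=\gamma^{(1,1)}(t,t)\sum_i\pi_i^2 .
$$

**Theorem 1.** *Let $\kappa\in\{0,2\}$. Suppose that Assumptions 1–3 in Section S1 hold (a smooth model with second moments, regular nonrandom bandwidths, and no dominant subject or degenerate variance). Then*
$$
\tilde\mu^{(1)}(t)-\mu'(t)-b=V^{1/2}Z_K+o_p(h^2),\qquad Z_K\xrightarrow{d}N(0,1).
$$
*If also $h^4=O(V)$, as is the case whenever $h=O(S^{-1/7})$, then*
$$
V^{-1/2}\{\tilde\mu^{(1)}(t)-\mu'(t)-b\}\xrightarrow{d}N(0,1). \tag{3}
$$

Theorem 1 of Kong et al. asserts (3) for $\kappa=0$, with $b$ and $V$ replaced by
$$
\begin{aligned}
b^\circ&=\frac{\beta}{6\alpha}\,\mu'''(t)\rho_2,\\
V^\circ&=\frac{U}{\alpha^2}\,\frac{\gamma(t,t)+\sigma^2}{f(t)}\,\frac{\rho_{-3}}{S}
+\frac{S_2}{S^2}\bigl[\gamma^{(1,1)}(t,t)+2\lambda\gamma^{(1,0)}(t,t)+\lambda^2\gamma(t,t)\bigr].
\end{aligned} \tag{4}
$$
We call (3) with these replacements the *printed statement*. It averages the bandwidths differently, and its variance has two extra terms involving $f'(t)$.

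**Corollary 1.** *Under Assumptions 1–3 and $h^4=O(V)$, the printed statement holds if and only if*
$$
V^\circ/V\to1\quad\text{and}\quad (b-b^\circ)/V^{1/2}\to0 .
$$
*In particular, it holds when both of the following conditions are met:*

*(a) either $\kappa=2$ or $\max_i|\eta_i/h-1|\to0$;*

*(b) either $f'(t)=0$ or the data are non-dense, in the sense that $\sum_i\pi_i^2=o(V_1)$.*

### 3.2. *Online Bandwidths and Sampling Schemes*

The pseudo-bandwidths of the earliest blocks never tend to zero. Our assumptions allow for this, as the next result shows. Let $S_{(k)}$ be the number of observations in the first $k$ blocks, and let $\bar m=S/N$.

**Corollary 2.** *Suppose that Assumption 1 holds, and use the candidates (1) with nonrandom $h_k\asymp S_{(k)}^{-\nu}$, where $0<\nu<1/4$. Then Assumption 2 holds.*

*Suppose further that $\max_i m_i=O(\bar m)$. Then Assumption 3 holds if $\gamma^{(1,1)}(t,t)>0$ or $\bar mh^3=O(1)$. When $\nu=1/7$ and $\gamma^{(1,1)}(t,t)>0$, the limit (3) holds, with three regimes:*

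*(i) if $\bar m/N^{3/4}\to0$, then $V\sim V_1\asymp S^{-4/7}$;*

*(ii) if $\bar m\asymp N^{3/4}$, then $V_1\asymp V_2\asymp N^{-1}$;*

*(iii) if $\bar m/N^{3/4}\to\infty$, then $V\sim V_2\asymp N^{-1}$ and $b=o(V^{1/2})$.*

The threshold $N^{3/4}$ that Kong et al. use to separate non-dense, semi-dense and ultra-dense data is therefore unaffected by the correction.

## 4. Counterexamples to the Printed Statement

In both examples, $t=1/2$, each block has one subject, and the candidates are (1) with any fixed $L$. The errors and the variable $\zeta$ are standard normal. The functions $\mu$, $\gamma$ and $f$ are polynomials, $f\ge1/2$, and $h_k\asymp S_{(k)}^{-1/7}$. The condition $\limsup NS_2/S^2<\infty$ of Kong et al. is satisfied, and Corollaries 1 and 2 apply.

### 4.1. *Unequal Bandwidths Change the Bias*

Take $\kappa=0$, $m_k=2$, $f=1$, $\mu(s)=s^3$, $\Phi(s)=\zeta s$, and $h_k=k^{-1/7}$. Then $V\asymp h^4$.

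By (1), $\eta_k\ge2^{8/7}h$ for $k\le K/(256L)$, while $\eta_l\le2^{1/7}h$ for $l\ge K/2$. Hence, for some $c>0$ and all large $K$,
$$
b-b^\circ=\frac\beta\alpha\,\frac{\rho_4-\rho_2^2}{\rho_2}
=\frac{\beta}{2\alpha\rho_2K^2}\sum_{k,l}(\eta_k^2-\eta_l^2)^2\ge ch^2 .
$$
The printed statement fails by Corollary 1.

### 4.2. *The Slope of the Design Density Does Not Enter the Variance*

Take $m_k=k$, $f(s)=1/2+s$, $\mu(s)=s^3$, $\Phi(s)=\zeta(3/2-s)$, and $h_k=k^{-2/7}$. The bracket in (4) equals $1-2+1=0$, so $V^\circ\asymp K^{-8/7}$. However,
$$
V\ge\sum_i\pi_i^2\ge K^{-1}.
$$
Thus $V/V^\circ\to\infty$, and by (3) the printed statistic is not even bounded in probability. This holds for both values of $\kappa$.

## 5. Conclusion and Discussion

The proof rests on the identity
$$
(u-\lambda u^2)f(t+u)=f(t)u+o(u^2).
$$
It makes a single quadratic nearly orthogonal to both $1$ and $u^2$, for every small bandwidth at once. This is why unequal bandwidths cause no extra work, and why $f'(t)$ disappears from the limit.

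Our results are pointwise and concern the mean derivative with nonrandom bandwidths. We do not treat plug-in bandwidths computed from the same data, or the covariance derivative. The efficiency bound of Kong et al. for the mean derivative is computed from (4), so it should be re-examined with $b$ and $V$. We do not prove such a bound here.

## Supplementary Materials

### S1. *Regularity Assumptions*

**Assumption 1.**

- The families $\{T_{ij}\}$, $\{\Phi_i\}$ and $\{\epsilon_{ij}\}$ are each iid and are mutually independent. The $m_i\ge1$ are nonrandom.
- The density $f$ is bounded, and is positive and differentiable at $t$. The mean $\mu$ is bounded and measurable, and is three times differentiable at $t$.
- The process $\Phi$ is jointly measurable. Its covariance is continuous on $[0,1]^2$ and twice continuously differentiable near $(t,t)$, and $0<\gamma(t,t)+\sigma^2<\infty$.
- The kernel $W$ is a bounded symmetric probability density supported in $[-1,1]$.

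**Assumption 2.** The $\eta_i$ and $h$ are nonrandom, $\min_i\eta_i\ge ch$ for some constant $c>0$, and
$$
\rho_4=O(h^4),\qquad \rho_5=o(h^4),\qquad \rho_5=o(Sh^8).
$$

**Assumption 3.** $\max_i m_i=o(S)$, $\ \sum_i\pi_i^2=O(V)$, and $\ \max_i\pi_i^2=o(V)$.

For a common bandwidth, Assumption 2 says exactly that $h\to0$ and $Sh^3\to\infty$. In Assumption 3, the first condition follows from the condition $\limsup NS_2/S^2<\infty$ of Kong et al. The second is automatic if $\gamma^{(1,1)}(t,t)>0$. The third says that no single curve carries a fixed share of the variance.

### S2. *Proof of Theorem 1*

We use the Lindeberg–Feller theorem in the following form. Suppose that in each row of an array the variables $X_l$ are independent and centered, $\sum_lEX_l^2\to v\ge0$, and $\sum_lE\{X_l^2I(|X_l|>\tau)\}\to0$ for every $\tau>0$. Then $\sum_lX_l\xrightarrow{d}N(0,v)$ (Billingsley 1995, Section 27).

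Throughout, $C$ is a constant independent of $K$, and $C_\tau$ may also depend on $\tau$. Extend $f$ and $\Phi_i$ by zero outside $[0,1]$. Put
$$
u_{ij}=T_{ij}-t,\qquad e_{ij}=\Phi_i(T_{ij})+\epsilon_{ij},\qquad a_i=(h/\eta_i)^\kappa\le C,\qquad w_i=a_iW_{\eta_i}.
$$
The $w_i$ are the weights in (2), up to a common factor. For a function $g$ of $(u,e)$, define
$$
\langle g\rangle=\frac1S\sum_{i,j}w_i(u_{ij})\,g(u_{ij},e_{ij}),
\qquad
M_q=\frac1S\sum_im_ia_i\eta_i^q=h^\kappa\rho_{q-\kappa}.
$$
Thus $\pi_i=m_ia_i\eta_i^2/(SM_2)$.

Since $\rho_5\ge(ch)^5$, Assumption 2 gives $h\to0$ and $Sh^3\to\infty$. For nonzero $q\le4$, the power mean $\rho_q^{1/q}$ lies between $\min_i\eta_i$ and $\rho_4^{1/4}$. Hence, for each integer $q\le4$,
$$
\rho_q\asymp M_q\asymp h^q,\qquad \rho_{q+1}=o(h^q),\qquad V_1\asymp(Sh^3)^{-1}. \tag{5}
$$

**Lemma 1.** *Let $q\in\{0,\dots,4\}$ and $p=\max(q-1,0)$. Suppose that $g$ is bounded and measurable on $[-t,1-t]$, and that $g(u)f(t+u)=Au^q+A'u^p+o(|u|^q)$ as $u\to0$. Then*
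$$
\langle g\rangle=AM_q\int v^qW(v)\,dv+A'M_p\int v^pW(v)\,dv+o_p(h^q).
$$

*Proof.* For each $\tau>0$, the remainder in the expansion is at most $\tau|u|^q+C_\tau|u|^{q+1}$ on the whole line. So $E\langle g\rangle$ differs from the two displayed terms by at most $C(\tau\rho_q+C_\tau\rho_{q+1})$. Since $\tau$ is arbitrary, the difference is $o(h^q)$ by (5).

The $u_{ij}$ are independent and $|g(u)|\le C|u|^p$, so $\operatorname{Var}\langle g\rangle\le C\rho_{2p-1}/S$. This is $o(h^{2q})$: for $q\le3$ because $Sh^3\to\infty$, and for $q=4$ by Assumption 2. ∎

Now let $r(u)=u-\lambda u^2$. Differentiability of $f$ at $t$ gives
$$
r(u)f(t+u)=f(t)u+o(u^2). \tag{6}
$$

**Lemma 2.** *With $\Xi=\langle re\rangle/\{\alpha f(t)M_2\}$,*
$$
\tilde\mu^{(1)}(t)-\mu'(t)=\{1+o_p(1)\}(b+\Xi)+o_p(h^2+V^{1/2}).
$$

*Proof.* Let $R(u)$ be $\mu(t+u)$ minus its quadratic Taylor polynomial, and let $z=(1,u/h,u^2/h^2)^\top$. Write the fitted quadratic minus that Taylor polynomial as $\delta^\top z$, with $\delta=(\delta_0,\delta_1,\delta_2)^\top$. The estimation error is $\delta_1/h$, and the normal equations are
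$$
\langle zz^\top\rangle\delta=\langle z(R+e)\rangle. \tag{7}
$$

*A crude bound.* Lemma 1 with $g=u^q$ gives
$$
\langle zz^\top\rangle=\frac{f(t)}S\sum_im_ia_iD_iHD_i+o_p(1).
$$
Here $D_i=\operatorname{diag}(1,\eta_i/h,\eta_i^2/h^2)$, and $H$ is the positive definite Gram matrix of $1,v,v^2$ under $W$. Since $\eta_i\ge ch$ and $M_0\asymp1$, the least eigenvalue of $\langle zz^\top\rangle$ exceeds a positive constant with probability tending to one. On that event the minimizer of (2) is unique.

Let $q\in\{0,1,2\}$. From $|R(u)|\le Cu^2$ we get $E|\langle(u/h)^qR\rangle|\le C\rho_{q+2}/h^q=O(h^2)$. Given the design, the $e_{ij}$ are centered, have bounded covariances, and are independent across subjects. Separating the diagonal and off-diagonal terms within each subject gives
$$
E\bigl\{\langle(u/h)^qe\rangle^2\bigr\}
\le\frac{C\rho_{2q-1}}{Sh^{2q}}+C\sum_i\Bigl(\frac{m_ia_i\eta_i^q}{Sh^q}\Bigr)^2
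\le\frac C{Sh}+C\sum_i\pi_i^2=O(V).
$$
Therefore $\delta=O_p(h^2+V^{1/2})$.

*One normal equation.* The function $r$ is a linear combination of the entries of $z$, so (7) implies
$$
\delta_0\langle r\rangle+\frac{\delta_1}h\langle ru\rangle+\frac{\delta_2}{h^2}\langle ru^2\rangle=\langle rR\rangle+\langle re\rangle. \tag{8}
$$
The odd moments of $W$ vanish. By (6), Lemma 1 with $q=2$ in the first line below and $q=4$ in the second gives
$$
\begin{aligned}
\langle r\rangle&=o_p(h^2), &\qquad \langle ru\rangle&=\alpha f(t)M_2+o_p(h^2),\\
\langle ru^2\rangle&=o_p(h^4), & \langle rR\rangle&=\tfrac16\beta f(t)\mu'''(t)M_4+o_p(h^4).
\end{aligned}
$$
The terms of (8) containing $\delta_0$ and $\delta_2$ are therefore $o_p\{h^2(h^2+V^{1/2})\}$. Dividing (8) by $\langle ru\rangle$ proves the lemma. ∎

**Lemma 3.** *$\Xi=V^{1/2}Z_K^*+o_p(h^2+V^{1/2})$, where $Z_K^*\xrightarrow{d}N(0,1)$.*

*Proof.* Let $\mathcal F$ be the $\sigma$-field generated by the curves, and put
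$$
\xi_{ij}=\frac{w_i(u_{ij})r(u_{ij})e_{ij}}{\alpha f(t)SM_2},\qquad \bar\xi_i=E(\xi_{ij}\mid\mathcal F).
$$
Then $\Xi=\sum_im_i\bar\xi_i+X$, where $X=\sum_{i,j}(\xi_{ij}-\bar\xi_i)$. Given $\mathcal F$, the summands of $X$ are independent and centered.

*Between subjects.* Inner products of difference quotients of $\Phi$ at $t$ are mixed difference quotients of $\gamma$, which tend to $\gamma^{(1,1)}(t,t)$. The quotients are thus Cauchy in $L^2$. Their limit $\Phi'(t)$ is centered, with variance $\gamma^{(1,1)}(t,t)$. By (6),
$$
r(u)f(t+u)\Phi_i(t+u)=f(t)\{u\Phi_i(t)+u^2\Phi_i'(t)\}+o(u^2)\quad\text{in }L^2 .
$$
On the whole line, the norm of the remainder is at most $Cu^2$, and also at most $\tau u^2+C_\tau|u|^5$. Integration against the even function $w_i$ removes the linear term, so
$$
\|m_i\bar\xi_i\|_2\le C\pi_i,\qquad
\|m_i\bar\xi_i-\pi_i\Phi_i'(t)\|_2\le C\pi_i(\tau+C_\tau\eta_i^3). \tag{9}
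$$
The differences in (9) are independent and centered. Hence their sum has norm at most
$$
C\tau\Bigl(\sum_i\pi_i^2\Bigr)^{1/2}+C_\tau\sum_i\pi_i\eta_i^3\le C\tau V^{1/2}+C_\tau\rho_5/h^2 .
$$
Since $\rho_5=o(h^4)$, we obtain
$$
\Xi=X+G+o_p(h^2+V^{1/2}),\qquad G=\sum_i\pi_i\Phi_i'(t).
$$
The first bound in (9) also gives
$$
\sum_im_iE\bar\xi_i^{\,2}\le C\sum_i\pi_i^2/m_i\le\frac{C\rho_4}{Sh^4}=o(V_1). \tag{10}
$$

*Within subjects.* Mean square continuity of $\Phi$ shows that $r^2(u)f(t+u)\{\Phi_i^2(t+u)+\sigma^2\}$ differs from $u^2f(t)\{\Phi_i^2(t)+\sigma^2\}$ by at most $\tau u^2+C_\tau|u|^3$ in $L^1$. Integrating against $w_i^2$ and using (5) and (10) gives
$$
\frac{\operatorname{Var}(X\mid\mathcal F)}{V_1}
=\sum_id_i\,\frac{\Phi_i^2(t)+\sigma^2}{\gamma(t,t)+\sigma^2}+o_p(1),
\qquad d_i=\frac{m_i\eta_i^{1-2\kappa}}{S\rho_{1-2\kappa}} .
$$
The $d_i$ sum to one, and $d_i\le Cm_i\eta_i/(Sh)\le C(m_i/S)^{1/2}\to0$ uniformly in $i$. If $\Phi_i^2(t)$ is truncated at a fixed level, the weighted sum has variance $O(\max_id_i)$. The $L^1$ error of truncation tends to zero as the level grows, uniformly in $K$. Therefore
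$$
\operatorname{Var}(X\mid\mathcal F)/V_1\xrightarrow{p}1. \tag{11}
$$

Next, $|w_ir|\le C$ on $[-t,1-t]$, so $|\xi_{ij}|\le C|e_{ij}|\{V_1/(Sh)\}^{1/2}$. The map $s\mapsto e(s)=\Phi(s)+\epsilon$ is continuous from $[0,1]$ to $L^2$, so the variables $e^2(s)$ are uniformly integrable. Conditioning on $T_{ij}$ gives, for each $\tau>0$,
$$
\sum_{i,j}E\bigl\{\xi_{ij}^2I(|\xi_{ij}|>\tau V_1^{1/2})\bigr\}
\le CV_1\sup_sE\bigl[e^2(s)I\{|e(s)|>\tau(Sh)^{1/2}/C\}\bigr]=o(V_1).
$$
Combine this with (10) and the inequality $(x-y)^2I(|x-y|>2a)\le4x^2I(|x|>a)+4y^2$. Markov's inequality then yields
$$
V_1^{-1}\sum_{i,j}E\bigl\{(\xi_{ij}-\bar\xi_i)^2I(|\xi_{ij}-\bar\xi_i|>2\tau V_1^{1/2})\mid\mathcal F\bigr\}\xrightarrow{p}0. \tag{12}
$$

*Combining the parts.* Every subsequence has a further subsequence along which $V_1/V\to\vartheta\in[0,1]$, and along which (11) and (12) hold almost surely for all rational $\tau>0$. Along it, the Lindeberg–Feller theorem applied given $\mathcal F$ shows that
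$$
E\{\exp(\mathrm ixX/V^{1/2})\mid\mathcal F\}\to\exp(-\vartheta x^2/2)\quad\text{almost surely.}
$$
The same theorem gives $G/V^{1/2}\xrightarrow{d}N(0,1-\vartheta)$. Indeed, its variance is $V_2/V$, and by Assumption 3 its Lindeberg sum is at most
$$
C\,E\bigl[\Phi'(t)^2I\{|\Phi'(t)|>\tau V^{1/2}/\max_i\pi_i\}\bigr]\to0 .
$$
Since $G$ is $\mathcal F$-measurable, bounded convergence shows that the characteristic function of $Z_K^*=(X+G)/V^{1/2}$ tends to $\exp(-x^2/2)$. This limit does not depend on the subsequence. ∎

*Proof of Theorem 1.* We have $b=O(h^2)$ by (5), and $\Xi=O_p(h^2+V^{1/2})$ by Lemma 3. Lemmas 2 and 3 therefore give
$$
\tilde\mu^{(1)}(t)-\mu'(t)-b=V^{1/2}\{Z_K^*+o_p(1)\}+o_p(h^2).
$$
This is the first assertion, and it implies (3) when $h^4=O(V)$. Finally, $h=O(S^{-1/7})$ gives $h^4=O\{(Sh^3)^{-1}\}=O(V)$. ∎

### S3. *Proofs of the Corollaries*

*Proof of Corollary 1.* Let $Q_K$ be the left side of (3). The printed statistic equals
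$$
(V/V^\circ)^{1/2}\{Q_K+(b-b^\circ)/V^{1/2}\}.
$$
By the convergence of types theorem (Billingsley 1995, Section 14), if $Q_K\xrightarrow{d}N(0,1)$ and $x_K>0$, then $x_KQ_K+y_K\xrightarrow{d}N(0,1)$ exactly when $x_K\to1$ and $y_K\to0$. This proves the equivalence.

Under (a), $b-b^\circ=o(h^2)$, the first term of $V^\circ$ is asymptotic to $V_1$, and $\sum_i\pi_i^2\sim(S_2+S)/S^2$. Also $1/S=o(V_1)$. Under either alternative in (b), the second term of $V^\circ$ is therefore $V_2+o(V)$. ∎

*Proof of Corollary 2.* A pseudo-bandwidth of block $k$ lies in $[L^{-1/7}h_k,h_k]$. The $\eta_i$ are thus bounded above by a constant and below by $ch$. Choose $p\in(4,5]$ with $p\nu<1$. Comparison with an integral gives
$$
\rho_p\le\frac CS\sum_{k\le K}(S_{(k)}-S_{(k-1)})S_{(k)}^{-p\nu}\le\frac CS\int_0^Sx^{-p\nu}\,dx=O(h^p).
$$
Hence $\rho_4=O(h^4)$ and $\rho_5\le C\rho_p=o(h^4)$. Since $Sh^4\to\infty$, Assumption 2 follows.

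If $m_i\le CS/N$, then $\max_im_i=o(S)$ and
$$
\pi_i^2\le\frac CN\,\frac{m_i\eta_i^4}{Sh^4},
\qquad
\frac{m_i\eta_i^4}{Sh^4}\le\Bigl(\frac{\rho_p}{h^p}\Bigr)^{4/p}\Bigl(\frac{m_i}S\Bigr)^{1-4/p}\to0
$$
uniformly in $i$. Together with $\sum_i\pi_i=1$, these bounds give $\sum_i\pi_i^2\asymp N^{-1}$ and $\max_i\pi_i^2=o(N^{-1})$. Either stated alternative gives $N^{-1}=O(V)$, which proves Assumption 3.

For $\nu=1/7$ and $\gamma^{(1,1)}(t,t)>0$, we have $V_1\asymp h^4\asymp S^{-4/7}$ and $V_2/V_1\asymp(\bar m/N^{3/4})^{4/7}$. Statements (i)–(iii) follow. ∎
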